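# Regularization of large-scale discrete inverse problems from a near-minimal number of matrix entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many entries of an ill-conditioned $m\times n$ matrix $A$ must be evaluated in order to regularize the system $Ax=b$. The entries are assumed to satisfy $|a_{ij}|\le(mn)^{-1/2}$, as for a discretized bounded kernel. No smoothness, definiteness or incoherence is required. A randomized algorithm computes an approximate singular value decomposition (SVD) with spectral error $3\eta$ from $(m+n)d(\eta)+\eta^{-2}$ entries, up to logarithmic factors, where $d(\eta)$ is the effective dimension. This count is optimal up to logarithmic factors for every profile of upper bounds on the singular values that has square sum at most one and first term at least $24\eta$, unless it exceeds $mn$. For $n\times n$ matrices with singular values at most $j^{-\alpha}$, $\alpha>1/2$, and for a source condition of any order $\nu>0$, we then determine up to logarithmic factors the number of entries needed for an order-optimal solution when $n$ is large. It is $n\delta^{-\max\{\nu,1\}/(\alpha\nu+\alpha)}$ for bounded noise of small level $\delta$, and $n^{1+\max\{\nu,1\}/(2\alpha\nu+2\alpha+1)}$ for white noise of fixed total level.

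## 1. Introduction

Let $Ax=b$, with $A\in\mathbb R^{m\times n}$, be a discretized linear inverse problem. The data are $b=Ax^\dagger+\xi$, where $x^\dagger$ is the exact solution and $\xi$ is noise. If $(\sigma_j,u_j,v_j)$ is the singular system of $A$, the classical regularized solutions have the form
$$x_\mu=\sum_j f_j\,\frac{u_j^Tb}{\sigma_j}\,v_j .$$
Tikhonov regularization uses $f_j=\sigma_j^2/(\sigma_j^2+\mu^2)$, while the truncated SVD (TSVD) keeps the terms with $\sigma_j>\mu$. Their accuracy is measured under the source condition
$$x^\dagger=(A^TA)^{\nu/2}w,\qquad \|w\|\le1,\quad \nu>0. \tag{1}$$
For $\|\xi\|\le\delta$, the optimal order of the error is $\delta^{\nu/(\nu+1)}$ [10].

For large systems, Xiang and Zou [25] replaced the SVD by the randomized SVD (RSVD) of rank $l$ [13]. Error estimates under a source condition were later given by Ito and Jin [14]. The reduced problem is small, but the reduction visits all $mn$ entries twice and costs about $4mnl$ flops. Xiang and Zou tried to save the first visit by choosing $l$ columns at random, and reported that this works for some problems and fails for harder ones.

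Their observation leads to a basic question. When $A$ comes from an integral equation, every entry is a kernel evaluation, and most of these evaluations appear to be redundant. How many of them are needed to regularize as accurately as the full SVD does?

We answer this question under the assumption
$$|a_{ij}|\le (mn)^{-1/2}. \tag{2}$$
An equal-weight quadrature rule gives (2) for any kernel bounded by one on the unit square, when Euclidean norms are scaled to represent $L^2$ norms. The size of the reduced problem will be governed by the effective dimension
$$d(\lambda)=1+\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda^2}.$$
Apart from logarithmic factors, the results are as follows.

* An approximate SVD of rank $d(\eta)$ and spectral error $3\eta$ can be computed from $(m+n)d(\eta)+\eta^{-2}$ entries (theorem 3). The algorithm needs no information on the spectrum. Theorem 6 gives a matching lower bound for general singular value profiles.
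* Suppose that $\sigma_j\le j^{-\alpha}$ with $\alpha>1/2$, and that $\nu=1$. For small $\delta$ and $m\ge n\ge C\delta^{-1/(2\alpha)}$, the number of entries necessary and sufficient for the error $O(\sqrt\delta)$ is $\min\{mn,\;n\delta^{-1/(2\alpha)}+\delta^{-1}\}$. For large square matrices we find the corresponding number for every $\nu>0$ (theorem 1(a)).
* Under the same decay, for $n\times n$ matrices and white noise of fixed total level, the number is $n^{1+\max\{\nu,1\}/(2\alpha\nu+2\alpha+1)}$ (theorem 1(b)). For $\alpha=2$ and $\nu=1$ this is $n^{10/9}$, compared with $n^2$ for RSVD.

Section 2 presents the algorithms and the complexity theorem. The upper bounds are proved in section 3 and the lower bounds in section 4.

## 2. Algorithms and complexities

### 2.1. Randomized algorithms that read few entries

Low-rank approximation by sampling goes back to Frieze, Kannan and Vempala [11]. Under (2), independent sampling of entries gives spectral error $\eta$ from about $(m+n)\eta^{-2}$ entries [1]. Without spectral decay, about $n\eta^{-2}$ entries are necessary even for a leading eigenvector; see the account in [16]. For inverse problems, however, $d(\eta)$ is usually far smaller than $\eta^{-2}$.

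Counts proportional to $n$ times the rank are known for positive semidefinite matrices [2, 17, 18] and under incoherence [7]. Cross approximation has guarantees for suitably smooth kernels [3] and has been applied to ill-posed problems [15]. Its randomly pivoted version costs $O(mn)$ per step on a general matrix [12]. The economical projection methods of [19, 20] rely on approximation properties of subspaces fixed in advance.

For general matrices the closest work is [5]. There, a submatrix is drawn by length-squared sampling and then compressed by leverage scores. At tolerance $\eta$ this submatrix has about $\eta^{-4}$ entries.

Our algorithm borrows several ideas: ridge leverage scores [8], their estimation along a decreasing sequence of regularization parameters [21], regression on sampled coordinates [9], and sampling from an entrywise majorant [6]. The additional ingredient is a screening of candidate rows by tests of increasing cost, combined with the Russian roulette device of Monte Carlo methods. It keeps the sketch exactly unbiased while the average cost of testing a candidate stays polylogarithmic.

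We work with a slightly weaker assumption than (2): numbers $p_{ij}$ are known such that
$$a_{ij}^2\le p_{ij},\qquad \sum_{i,j}p_{ij}=1. \tag{3}$$
Let $a_i^T$ be the $i$th row of $A$, and put $p_i=\sum_jp_{ij}$ and $H=A^TA$. Rows with $p_i=0$ vanish and are ignored. We have $\|a_i\|^2\le p_i$ and $\|A\|_F\le1$. The function $d$ is nonincreasing, with $d(\lambda)\le1+\lambda^{-2}$ and $d(\lambda/2)\le4d(\lambda)$.

Let $S$ have one nonzero entry in each row. We call $R=SA$ a *$\lambda$-sketch* of $A$ if
$$\tfrac12(H+\lambda^2I)\preceq R^TR+\lambda^2I\preceq\tfrac32(H+\lambda^2I). \tag{4}$$
It is then also a sketch for every larger $\lambda$.

Given $0<\eta\le1/2$, set
$$K=\lceil\log_2(1/\eta)\rceil,\qquad \lambda_g=2^{-g},\qquad L=C_0K,$$
where $C_0$ is a sufficiently large absolute integer. We construct $\lambda_g$-sketches $R_g$ for $g=0,\dots,K$, starting from the empty matrix $R_0$.

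With each $R_g$ we associate a random diagonal matrix $D_g$. Let $r_j$ be the columns of $R_g$, and put
$$\tau_j=r_j^T(R_gR_g^T+\lambda_g^2I)^{-1}r_j,\qquad \pi_j=\min\{1,L\tau_j\}. \tag{5}$$
Independently for each $j$, the $j$th diagonal entry of $D_g$ is $1/\pi_j$ with probability $\pi_j$, and zero otherwise. The *fit* of row $i$ at level $g$ and its *misfit* are
$$y=(R_gD_gR_g^T+\lambda_g^2I)^{-1}R_gD_ga_i,\qquad F_g(i)=\frac{\|a_i-R_g^Ty\|^2+\lambda_g^2\|y\|^2}{p_i}. \tag{6}$$
At level $0$ the fit is empty and $F_0(i)=\|a_i\|^2/p_i$. The fit needs only the entries of $a_i$ selected by $D_g$. The misfit is estimated by the following test.

**Algorithm 1** (Test). Given a row $i$, a level $g$ and a threshold $\theta\in\{1,\frac12,\frac14,\dots\}$.

1. Compute the fit $y$, and let $z=R_g^Ty$. If $\|z\|^2>4p_i$, answer *large* and stop.
2. Draw $L/\theta$ independent indices $j$ with probabilities $q_j=(p_{ij}+z_j^2)/(p_i+\|z\|^2)$.
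3. Let $E$ be the average of $(a_{ij}-z_j)^2/q_j$ over these indices.
4. Answer *small* if $(E+\lambda_g^2\|y\|^2)/p_i\le\theta/4$, and *large* otherwise.

**Algorithm 2** (Row sketch). Given $\eta$, do the following for $h=1,\dots,K$.

1. Draw $L4^h$ independent candidates $i$ with probabilities $p_i$. Treat each one independently, starting from $\theta=1$ and $g=0$.
   * While $g<h$ and $\theta>\lambda_h^2$, apply algorithm 1 to $(i,g,\theta)$. If the answer is *large*, increase $g$ by one. If it is *small*, toss a fair coin and either discard the candidate or halve $\theta$.
   * If the candidate is never discarded, read its row and append $a_i^T/\sqrt{L4^hp_i\theta}$ to $R_h$.
2. Draw $D_h$ according to (5).

Return $R=R_K=SA$. Copies of the same row may be merged without changing $S^TS$, so $R$ has $l\le m$ rows.

An approximate SVD results from applying this procedure twice.

**Algorithm 3** (Sampled SVD).

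1. Compute $R=SA$ by algorithm 2 with tolerance $\eta$.
2. Let $Y=\begin{bmatrix}A\\R\end{bmatrix}$ and $\beta^2=1+\|R\|_F^2$. The matrix $Y^T/\beta$ satisfies (3), with the numbers $p_{ij}/\beta^2$ and the squared entries of $R/\beta$. Apply algorithm 2 to it with tolerance $\eta/\beta$, and let $T$ be the resulting sampling matrix.
3. Form $X=AT^TTR^T(RT^TTR^T+\eta^2I)^{-1}$.
4. Compute the thin SVD of $\tilde A=XR$ from its two factors.

### 2.2. Approximate regularized solutions

For bounded noise, we apply the same reduction to the matrix and to the data. The exact solution then solves the reduced system up to the noise, whatever the value of $\eta$.

**Algorithm 4** (Bounded noise). Given $\eta$ and $\delta$.

1. Form either the *one-sided* system $(\tilde A,\tilde b)=(R,Sb)$ by algorithm 2, or the *two-sided* system $(\tilde A,\tilde b)=(XR,XSb)$ by algorithm 3.
2. Return the TSVD solution $\hat x$ of this system with the fewest terms such that $\|\tilde A\hat x-\tilde b\|\le60\delta$. Return $0$ if there is none.

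For white noise, subsampling $b$ would lose the benefit of averaging. We therefore keep all the data and correct for the matrix error by sampling.

**Algorithm 5** (White noise). Given $\eta$, $\mu\ge6\eta$ and the standard deviation $\vartheta$ of each noise component.

1. Compute $\tilde A$ by algorithm 3. Let $B$ be its TSVD inverse with threshold $\mu$, with columns $B_i$. Write $\Delta=A-\tilde A$ and set $x^{(0)}=0$.
2. For $t=0,\dots,K-1$, do the following.
   * Draw $\lceil(1+9\eta^2l)/\vartheta^2\rceil$ independent pairs $(i,j)$ with probabilities $q_{ij}$ proportional to $\|B_i\|^2(x^{(t)}_j)^2$.
   * Let $z^{(t)}$ be the average of $B_i\Delta_{ij}x^{(t)}_j/q_{ij}$. Take $z^{(t)}=0$ if $B$ or $x^{(t)}$ vanishes.
   * Let $x^{(t+1)}$ be the projection of $Bb-z^{(t)}$ onto the unit ball.
3. Return $\hat x=x^{(K)}$.

### 2.3. Computational complexity

Fix $\alpha>1/2$ and $\nu>0$. A pair $(A,x^\dagger)$ is *admissible* if it satisfies (1), (2) and $\sigma_j(A)\le j^{-\alpha}$ for all $j$.

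We consider arbitrary randomized algorithms that know $b$ and all parameters, choose entries of $A$ adaptively, and may do unlimited computation. Let $N(\varepsilon)$ be the least budget of entries with which such an algorithm achieves $\|\hat x-x^\dagger\|\le\varepsilon$ with probability at least $2/3$ for every admissible pair. For bounded noise, this must hold for every fixed $\xi$ with $\|\xi\|\le\delta$.

**Theorem 1.** *Let $C_1$ be any sufficiently large constant. The positive constants $c,C$ below depend only on $\alpha,\nu,C_1$ and, in (b), on $\delta$.*

*(a) Let $\|\xi\|\le\delta$, and put*
$$\varepsilon=C_1\delta^{\nu/(\nu+1)},\qquad \eta=\delta^{\max\{\nu,1\}/(\nu+1)}.$$
*Suppose that $\delta\le c$ and $m\ge n\ge C\eta^{-1/\alpha}$. If $\nu>1$, suppose also that $m=n$. Then*
$$c\,n\eta^{-1/\alpha}\le N(\varepsilon)\le C\log^3(1/\delta)\,\min\{mn,\;n\eta^{-1/\alpha}+\eta^{-2}\}.$$
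*If $1/2\le\nu\le1$, then moreover $N(\varepsilon)\ge c\min\{mn,\;n\eta^{-1/\alpha}+\eta^{-2}\}$.*

*(b) Let $m=n\ge C$ and $\xi\sim\mathcal N(0,\delta^2I/n)$, with $\delta>0$ fixed. Put $\varepsilon=C_1n^{-\alpha\nu/(2\alpha\nu+2\alpha+1)}$. Then*
$$c\,n^{1+\frac{\max\{\nu,1\}}{2\alpha\nu+2\alpha+1}}\le N(\varepsilon)\le C\,n^{1+\frac{\max\{\nu,1\}}{2\alpha\nu+2\alpha+1}}\log^3n .$$

In both parts, $\varepsilon$ has the order of the minimax error for a completely known operator with $\sigma_j\asymp j^{-\alpha}$ [4, 10]. The bounds in (a) match up to the logarithm for every $\nu$ as soon as $n\ge\eta^{1/\alpha-2}$. This condition is automatic if $\alpha\le1$.

The arithmetic is also economical under (2). In algorithm 1, the vector $z$ need not be formed. We store the sums of $r_jr_j^T$ over dyadic intervals of indices in a binary tree. If $R_g$ has $l_g$ rows, an index can then be drawn with probability proportional to $z_j^2$ in $O(l_g^2\log n)$ flops. The counts in the proof of theorem 2 show that algorithm 3 takes $(m+n+\eta^{-2})d(\eta)^2$ flops, up to logarithmic factors.

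## 3. Error estimates

We use the following forms of the Chernoff bound. Let $V$ be a sum of independent variables with values in $[0,1]$. Then $\mathbb P(V\le\frac12\mathbb EV)\le e^{-\mathbb EV/8}$, and $\mathbb P(V-\mathbb EV\ge s)\le e^{-s/3}$ for $s\ge\mathbb EV$. We also need a matrix version that does not involve the dimension.

**Lemma 1.** *Let $z_k$ be independent random vectors with $\|z_k\|^2\le\gamma\le1/8$ and $\Sigma=\sum_k\mathbb Ez_kz_k^T\preceq I$. Then*
$$\mathbb P\Big(\Big\|\sum_kz_kz_k^T-\Sigma\Big\|>\tfrac12\Big)\le8(1+\operatorname{tr}\Sigma)\,e^{-1/(10\gamma)}.$$

**Proof.** We use [22, theorem 7.7.1]. Let $X_k$ be independent centred symmetric matrices with $\lambda_{\max}(X_k)\le\gamma$ and $\sum\mathbb EX_k^2\preceq V$. That theorem states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum X_k\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+\gamma t/3}\Big)\quad\text{for } t\ge\|V\|^{1/2}+\gamma/3.$$
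Apply it to $X_k=\pm(z_kz_k^T-\mathbb Ez_kz_k^T)$ with $t=1/2$ and $V=\gamma(\Sigma+(1-\|\Sigma\|)vv^T)$, where $v$ is a leading unit eigenvector of $\Sigma$. Here $\|V\|=\gamma$. □

We say that $R_g$ is *good* if it is a $\lambda_g$-sketch with at most $258Ld(\lambda_g)$ rows and
$$\operatorname{tr}\big(R_g(H+\lambda_g^2I)^{-1}R_g^T\big)\le387\,d(\lambda_g). \tag{7}$$
We say that $D_g$ is *good* if it has at most $1548Ld(\lambda_g)$ nonzero entries and
$$\sum_ip_iF_g(i)\le4\lambda_g^2d(\lambda_g). \tag{8}$$
Both are good at level $0$, since $\|A\|_F\le1$. Define
$$\rho_i(\lambda)=\lambda^2a_i^T(H+\lambda^2I)^{-1}a_i/p_i .$$
This quantity lies in $[0,1]$ and is nondecreasing in $\lambda$.

**Lemma 2.** *Suppose that $R_g$ is good. Then $\rho_i(\lambda_g)\le\frac32F_g(i)$ for all $i$ and every outcome of $D_g$. Moreover, $D_g$ is good with probability at least $1-1/(1000K)$.*

**Proof.** Drop the index $g$, and put $M=RR^T+\lambda^2I$ and $\hat M=RDR^T+\lambda^2I$. The function $\|a_i-R^Ty\|^2+\lambda^2\|y\|^2$ is minimized at $y^*=M^{-1}Ra_i$. Completing the square gives
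$$p_iF(i)=\lambda^2a_i^T(R^TR+\lambda^2I)^{-1}a_i+\|M^{1/2}(y-y^*)\|^2. \tag{9}$$
By (4), the first term lies between $\frac23p_i\rho_i(\lambda)$ and $2p_i\rho_i(\lambda)$. This proves the first assertion. It also shows that the first terms sum to at most $2\lambda^2d(\lambda)$.

By (4) and (7),
$$\sum_j\tau_j=\operatorname{tr}\big(R(R^TR+\lambda^2I)^{-1}R^T\big)\le774\,d(\lambda).$$
Hence the number of nonzero entries of $D$ obeys the required bound, except with probability $e^{-L}$.

Apply lemma 1 to the vectors $D_{jj}^{1/2}M^{-1/2}r_j$ with $0<\pi_j<1$. Their squared norms are at most $1/L$, and the other columns do not contribute to $\hat M-M$. Thus $\hat M\succeq M/2$, except with probability $8(1+774d(\lambda))e^{-L/10}$.

Let $e^{(i)}=a_i-R^Ty^*$. Since $Re^{(i)}=\lambda^2y^*$, we have $\hat M(y-y^*)=R(D-I)e^{(i)}$. When $\hat M\succeq M/2$, the second terms in (9) therefore sum to at most $4V$, where
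$$V=\sum_i\|M^{-1/2}R(D-I)e^{(i)}\|^2.$$
By independence of the entries of $D$,
$$\mathbb EV=\sum_i\sum_{0<\pi_j<1}\tau_j(\pi_j^{-1}-1)(e^{(i)}_j)^2\le\frac1L\sum_i\|e^{(i)}\|^2\le\frac{2\lambda^2d(\lambda)}L .$$
So $4V\le2\lambda^2d(\lambda)$, except with probability $4/L$, and (8) follows. Since $d(\lambda)\le1+4^K$, the three exceptional probabilities sum to at most $1/(1000K)$ when $C_0$ is large. □

An answer of algorithm 1 is called *wrong* if it is *small* while $F_g(i)>\theta/2$, or *large* while $F_g(i)<\theta/8$.

**Lemma 3.** *For any $R_g$, $D_g$, $i$ and $\theta$, the probability of a wrong answer is at most $e^{-L/320}$.*

**Proof.** If $\|z\|^2>4p_i$, then $F_g(i)>1$ and the answer is not wrong.

Otherwise the variables $(a_{ij}-z_j)^2/(q_jp_i)$ lie in $[0,10]$, because $(a_{ij}-z_j)^2\le2(p_{ij}+z_j^2)$. Their mean is $f=\|a_i-z\|^2/p_i$, and the remaining part of $F_g(i)$ is computed exactly. A wrong answer *small* requires $f>\theta/4$ and $E/p_i\le f/2$. A wrong answer *large* requires $f<\theta/8$ and $E/p_i-f>\theta/8$. With $L/\theta$ samples, the Chernoff bounds give probabilities at most $e^{-L/320}$ and $e^{-L/240}$, respectively. Only one of the two cases can occur. □

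Lemmata 1–3 lead to the following estimate for the row sketch.

**Theorem 2.** *Assume (3) and $0<\eta\le1/2$. The output of algorithm 2 satisfies $\mathbb E\,S^TS\preceq I$. With probability at least $0.99$, all of the following hold:*

* *$R$ is an $\eta$-sketch with $O(Kd(\eta))$ rows;*
* *$\operatorname{tr}(R(H+\eta^2I)^{-1}R^T)=O(d(\eta))$;*
* *the number of distinct entries read is*
$$O\big(K^3(nd(\eta)+\eta^{-2}+W)\big),\qquad W=\max_{\eta\le\lambda\le1}d(\lambda)\min\Big\{m,\frac{\lambda^2d(\lambda)}{\eta^2}\Big\}. \tag{10}$$

*The implied constants are absolute.*

**Proof.** Replacing $\eta$ by $\lambda_K$ changes only constants, so let $\eta=\lambda_K$.

*Unbiasedness.* Consider one candidate in stage $h$, conditionally on the earlier stages and on its index $i$. Give it the weight $\omega=1/\theta$ as long as it has not been discarded, and $\omega=0$ afterwards. Each step either leaves $\omega$ unchanged, or replaces it by $0$ or $2\omega$ with equal probabilities. There are at most $3h$ steps. Hence
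$$\mathbb E\,\omega=1\quad\text{at every stopping time.} \tag{11}$$
This holds whatever the tests answer. The candidate contributes $\omega/(L4^hp_i)$ to the $i$th diagonal entry of $S^TS$. Thus that entry has mean one whenever $p_i>0$, and $\mathbb ER_h^TR_h=H$.

*Removal of wrong answers.* There are at most $4KL4^K$ tests in total. By lemma 3, no answer is wrong, except with probability $1/1000$. We may therefore analyse the modified run in which every wrong answer is reversed. In that run (11) still holds, and the candidates of a stage are still conditionally independent.

*Induction on the level.* Suppose that $R_g$ and $D_g$ are good for all $g<h$. We claim that every accepted candidate satisfies
$$\rho_i(\lambda_h)\le\tfrac32\theta .$$
This is clear if $\theta=1$. Otherwise, the last halving followed an answer *small* at threshold $2\theta$ and some level $g<h$. Then $F_g(i)\le\theta$, and lemma 2 gives $\rho_i(\lambda_h)\le\rho_i(\lambda_g)\le\frac32\theta$.

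Consequently, the vectors
$$\big(\omega/(L4^hp_i)\big)^{1/2}(H+\lambda_h^2I)^{-1/2}a_i, \tag{12}$$
taken with the final weights, have squared norms at most $3/(2L)$. By lemma 1, $R_h$ is a $\lambda_h$-sketch, except with probability $8d(\lambda_h)e^{-L/15}$.

When a candidate passes from level $g-1$ to level $g$, we have $\theta\le8F_{g-1}(i)$, that is, $1\le8F_{g-1}(i)\omega$. Apply (11) at that moment, or at termination if it never occurs. Averaging over $i$ and using (8) gives
$$\mathbb P(\text{the candidate reaches level }g)\le8\sum_ip_iF_{g-1}(i)\le128\lambda_g^2d(\lambda_g),\qquad1\le g\le h. \tag{13}$$
In the same way, it reaches $\theta=\lambda_h^2$ with probability at most $\lambda_h^2$.

The expected number of accepted candidates is thus at most $129Ld(\lambda_h)$. Their number is at most twice this bound, except with probability $e^{-L}$. Summing the squared norms of (12) then gives (7). Together with lemma 2, this shows that all levels are good, except with probability $2/1000$.

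*Cost.* Stop the modified run at the first level that is not good. There are three kinds of entries to count.

* The accepted rows of the good sketches contain $O(KLnd(\eta))$ entries.
* Step 3 of a test reads at most $L\omega$ entries. By (11), the expected total is at most $\sum_h3hL\cdot L4^h=O(K^3\eta^{-2})$.
* A fit at level $g\ge1$ reads $O(Ld(\lambda_g))$ entries. By (13), the expected number of candidates that need this fit, summed over all stages, is $O(L\lambda_g^2d(\lambda_g)/\eta^2)$. There are also only $m$ different rows. Summing over $g$ gives an expected total of $O(K^3W)$.

Markov's inequality completes the proof. □

**Theorem 3.** *Assume (3) and $0<\eta\le1/2$. With probability at least $0.97$, algorithm 3 reads*
$$O\big(K^3((m+n)d(\eta)+\eta^{-2})\big)$$
*entries and returns $\tilde A=XR$ of rank at most $l=O(Kd(\eta))$, with*
$$\|A-\tilde A\|\le3\eta,\qquad\|X\|\le3,\qquad\|A-\tilde A\|_F^2\le1+9\eta^2l. \tag{14}$$

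**Proof.** Suppose that the first call of algorithm 2 succeeds. Since $\mathbb E\|R\|_F^2\le1$, we also have $\beta^2\le101$, except with probability $0.01$. The effective dimension of $Y$ at $\eta$ is at most
$$1+\operatorname{tr}\big((H+R^TR)(H+\eta^2I)^{-1}\big)=O(d(\eta)).$$
Suppose that the second call succeeds too. We have $W\le md(\eta)$ in the first call and $W=O(nd(\eta))$ in the second. Since $Y$ has at most $2m$ rows, (10) gives the stated count.

For an $m\times l$ matrix $X'$, define
$$Q(X')=[I,-X'](YY^T+\eta^2I)[I,-X']^T=(A-X'R)(A-X'R)^T+\eta^2(I+X'X'^T).$$
Define $\hat Q$ in the same way, with $YT^TTY^T$ in place of $YY^T$. The second sketch gives $\frac12Q\preceq\hat Q\preceq\frac32Q$. Furthermore,
$$\hat Q(X')-\hat Q(X)=(X'-X)(RT^TTR^T+\eta^2I)(X'-X)^T\succeq0 .$$
For $X^*=AR^T(RR^T+\eta^2I)^{-1}$, the first sketch gives
$$Q(X^*)=\eta^2A(R^TR+\eta^2I)^{-1}A^T+\eta^2I\preceq3\eta^2I.$$
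Therefore
$$Q(X)\preceq2\hat Q(X)\preceq2\hat Q(X^*)\preceq3Q(X^*)\preceq9\eta^2I,$$
which proves the first two bounds in (14).

For the third, let $P$ be the orthogonal projector onto the range of $\tilde A$. Then
$$\|A-\tilde A\|_F^2=\|(I-P)A\|_F^2+\|P(A-\tilde A)\|_F^2\le1+9\eta^2l.\qquad□$$

**Remark 3.1.** The perturbation analysis in [25] uses RSVD only through a bound on $\|A-\tilde A\|$. It therefore applies to algorithm 3, with the bound $3\eta$.

We turn to the regularized solutions. Lemma 4 and theorem 4 follow the usual analysis of regularized projection methods [10, 20]. Let $\Pi_t$ be the spectral projector of $\tilde A^T\tilde A$ for the interval $[0,t^2]$, and put $\zeta=\eta^{\min\{\nu,1\}}$.

**Lemma 4.** *Assume (1) and (3). Suppose either that $\|A-\tilde A\|\le3\eta$, or that $\tilde A$ is an $\eta$-sketch and $\nu\le1$. Then there is a constant $C_\nu\ge1$ such that*
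$$\|\Pi_tx^\dagger\|\le\psi(t):=C_\nu(t^\nu+\zeta)\qquad\text{for all }t>0.$$

**Proof.** It suffices to bound $\|H^{\nu/2}\Pi_t\|$. Under either hypothesis, a unit vector $v$ in the range of $\Pi_t$ satisfies $\|Av\|\le3(t+\eta)$. For $\nu\le1$, Jensen's inequality gives $\|H^{\nu/2}v\|\le\|Av\|^\nu$, and the assertion follows.

Let $\nu>1$ and $\Delta=A-\tilde A$. For $s\ge2t$, let $P_s$ be the spectral projector of $H$ for $(s^2,\infty)$. Multiply the identity
$$H=A^T\Delta+\Delta^T\tilde A+\tilde A^T\tilde A$$
by $H^\dagger P_s$ on the left and by $\Pi_t$ on the right. This yields
$$\|P_s\Pi_t\|\le\frac{3\eta}s+\frac{3\eta t}{s^2}+\frac{t^2}{s^2}\|P_s\Pi_t\|,$$
so $\|P_s\Pi_t\|\le6\eta/s$. Splitting the singular values of $A$ into dyadic intervals, we obtain
$$\|H^{\nu/2}\Pi_t\|\le(2t)^\nu+\sum_{j\ge1,\;2^jt<1}(2^{j+1}t)^\nu\frac{6\eta}{2^jt}\le(2t)^\nu+C_\nu\eta.\qquad□$$

**Theorem 4.** *Assume (1) and (3), and let $\xi$ be fixed with $\|\xi\|\le\delta$. Use the two-sided system, or either system if $\nu\le1$. With probability at least $0.96$, the relevant entry count of theorem 2 or 3 holds and algorithm 4 gives*
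$$\|\hat x-x^\dagger\|\le C\big(\delta^{\nu/(\nu+1)}+\eta^{\min\{\nu,1\}}\big),$$
*where $C$ depends only on $\nu$. For $\nu<2$, the same bound holds for Tikhonov regularization of the reduced system with $\mu=\delta^{1/(\nu+1)}$.*

**Proof.** Since $\mathbb E\|S\xi\|^2\le\delta^2$, we have $\|S\xi\|\le10\delta$, except with probability $0.01$. The vector $\tilde b-\tilde Ax^\dagger$ equals $S\xi$ or $XS\xi$, so its norm is at most $\delta'=30\delta$.

Let $t$ solve $t\psi(t)=\delta'$. Then $t^{\nu+1}\le\delta'$. The TSVD with threshold $t$ has residual at most
$$\delta'+\|\tilde A\Pi_tx^\dagger\|\le2\delta'.$$
Hence algorithm 4 retains only singular values greater than $t$, and the propagated noise is at most $\delta'/t$.

Let $\Pi$ be the projector onto the orthogonal complement of the retained right singular vectors. The stopping rule gives $\|\tilde A\Pi x^\dagger\|\le3\delta'$, so
$$\|\Pi x^\dagger\|\le\|\Pi_tx^\dagger\|+3\delta'/t.$$
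The total error is therefore at most $5\psi(t)$, which proves the first assertion.

For Tikhonov regularization, the propagated noise is at most $\delta'/(2\mu)$. The bias is at most $\psi(\mu)+\sum_{j\ge0}4^{-j}\psi(2^{j+1}\mu)$, which is $O(\mu^\nu+\zeta)$ for $\nu<2$. □

**Theorem 5.** *Assume (1) and (3). Let $\xi$ be independent of the sampling, with mean zero and covariance $\vartheta^2I$. Conditionally on any outcome of algorithm 3 for which the conclusions of theorem 3 hold, algorithm 5 reads $O(K^2(1+\vartheta^{-2}))$ further entries and gives*
$$\big(\mathbb E\|\hat x-x^\dagger\|^2\big)^{1/2}\le C\Big(\mu^\nu+\eta^{\min\{\nu,1\}}+\frac{\vartheta\sqrt{d(\mu)}}\mu\Big),$$
*where $C$ depends only on $\nu$.*

**Proof.** The count follows from $\eta^2l=O(K)$.

If $\sigma_j(\tilde A)>\mu$, then $\sigma_j(A)>\mu/2$. Hence $\|B\|_F^2\le5d(\mu)/\mu^2$. We also have $\|B\Delta\|\le1/2$.

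Given the past, $z^{(t)}$ is an unbiased estimate of $B\Delta x^{(t)}$. A single sample has second moment at most $\|B\|_F^2\|\Delta\|_F^2\|x^{(t)}\|^2$. By (14), the variance of $z^{(t)}$ is thus at most $\vartheta^2\|B\|_F^2$, which equals $\mathbb E\|B\xi\|^2$. Now
$$Bb-z^{(t)}-x^\dagger=-\Pi_\mu x^\dagger+B\Delta(x^\dagger-x^{(t)})+B\xi+(B\Delta x^{(t)}-z^{(t)}).$$
Since $\|x^\dagger\|\le1$, the projection does not increase the error. The root mean square errors $\epsilon_t$ therefore satisfy
$$\epsilon_0\le1,\qquad\epsilon_{t+1}\le\tfrac12\epsilon_t+\psi(\mu)+2\vartheta\|B\|_F.$$
The assertion follows from $2^{-K}\le\eta$. □

**Proof of the upper bounds in theorem 1.** For admissible matrices, $d(\lambda)\le C\lambda^{-1/\alpha}$ for $\lambda\le1$. Each algorithm is stopped if it exceeds the stated budget.

In (a), apply theorem 4 with the given $\eta$, for which $\zeta=\delta^{\nu/(\nu+1)}$. If $\nu\le1$, use the one-sided system. Then
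$$W\le C\eta^{-2}\max_{\eta\le\lambda\le1}\lambda^{2-2/\alpha}\le C(\eta^{-2}+\eta^{-2/\alpha})\le C(\eta^{-2}+n\eta^{-1/\alpha}),$$
so (10) gives the bound for every $m$. If $\nu>1$, use the two-sided system and theorem 3. In either case, at most $mn$ distinct entries can be read.

In (b), apply theorem 5 and Markov's inequality with
$$\vartheta=\delta/\sqrt n,\qquad\mu=n^{-\alpha/(2\alpha\nu+2\alpha+1)},\qquad\eta=\mu^{\max\{\nu,1\}}/6.$$
All three error terms are $O(\mu^\nu)$, and $\eta^{-2}+\vartheta^{-2}=O(n)$. The number of entries is thus $O(n\eta^{-1/\alpha}\log^3n)$. □

## 4. Lower bounds

There are two obstacles to reading fewer entries. Each column may carry a weak signal that is visible only after many entries have been averaged. In addition, a small block may be hidden anywhere in the matrix. We treat the first by Assouad's method [23] and the second by counting.

Let $1\le k\le n$ and $0<\gamma\le1$, and let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. Given $v$, let $G\in\{\pm1\}^{k\times n}$ have independent entries with $\mathbb E\,G_{ij}=\gamma\operatorname{sign}v_j$. With $u=k^{-1/2}(1,\dots,1)^T$, write
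$$G/\sqrt n=\gamma\sqrt k\,uv^T+Z. \tag{15}$$
Given $v$, the matrix $\sqrt nZ$ has independent centred entries bounded by $2$. By [24, theorem 4.4.5], there is an absolute constant $C_2\ge2$ such that $\|Z\|\le C_2$ with probability at least $0.99$.

**Lemma 5.** *If an algorithm reads at most $n/(200\gamma^2)$ entries of $G$ in expectation, then its output $z$ satisfies $\mathbb P(\|z-v\|\le1/4)<0.6$.*

**Proof.** Let $N_j$ be the number of distinct entries read in column $j$. Let $t_j$ be the total variation distance between the laws of the transcript under the two signs of $v_j$.

If $\gamma\le1/2$, each entry read in column $j$ contributes $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$ to the relative entropy, in either direction. Other entries contribute nothing. The chain rule and Pinsker's inequality give $t_j^2\le2\gamma^2\mathbb EN_j$. If $\gamma>1/2$, we use $t_j\le\mathbb P(N_j\ge1)\le\mathbb EN_j$ instead. In both cases the average of the $t_j$ is at most $0.1$.

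The expected fraction of indices with $z_jv_j\le0$ is therefore at least $0.45$. When $\|z-v\|\le1/4$, this fraction is at most $1/16$. That event thus has probability at most $0.55\cdot16/15<0.6$. □

To pass from $k$ rows to $m\ge k$ rows, we use the $m\times k$ matrix $J$ that repeats each row $\lfloor m/k\rfloor$ times, scales by $\lfloor m/k\rfloor^{-1/2}$ and pads with zero rows. Its columns are orthonormal and its entries are at most $\sqrt{2k/m}$. Each entry of $JG$ depends on at most one entry of $G$.

**Lemma 6.** *Let $m\ge n$ and $0<t\le1$. There is a family of disjoint blocks, each with $pm$ rows and $qn$ columns, where*
$$pq\ge t,\qquad p\le\sqrt t+1/m,\qquad\sqrt t\le q\le\sqrt t+1/n,$$
*that has the following property. Suppose that a matrix $A^0$ can be modified on any one block, with all other inputs unchanged, so that no output is correct for both matrices. Then an algorithm that succeeds with probability $2/3$ on all these inputs needs at least $\min\{mn,1/t\}/48$ entries.*

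**Proof.** Take $qn=\lceil n\sqrt t\rceil$ and $pm=\lceil mt/q\rceil$. Since $m\ge n$,
$$pq\le t+\frac{\sqrt t}m+\frac1{mn}\le2\Big(t+\frac1{mn}\Big).$$
There are $\lfloor1/p\rfloor\lfloor1/q\rfloor\ge\min\{mn,1/t\}/16$ disjoint blocks of this size.

Run the algorithm on $A^0$ and on a modification, with the same random choices. The runs agree unless the block is visited, and both succeed with probability at least $1/3$. Hence the run on $A^0$ visits each block with probability at least $1/3$. Summing over the blocks proves the claim. □

We first show that theorem 3 is nearly optimal for general spectra.

**Theorem 6.** *Let $m\ge n$, and let $s_1\ge\dots\ge s_n\ge0$ satisfy $\sum s_j^2\le1$ and $s_1\ge24\eta$. Suppose that an algorithm achieves $\|A-\tilde A\|\le3\eta$ with probability $2/3$ for every $A$ satisfying (2) and $\sigma_j(A)\le s_j$ for all $j$. Then it needs at least*
$$c\Big(\frac m{\log(2n)}\Big(1+\sum_j\frac{s_j^2}{s_j^2+\eta^2}\Big)+\min\{mn,\eta^{-2}\}\Big)$$
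*entries, where $c>0$ is absolute.*

**Proof.** For the second term, apply lemma 6 with $t=49\eta^2$ and $A^0=0$. The modification is a constant block of norm $7\eta$. It satisfies (2) because $pq\ge t$.

For the first term, let $\Lambda=\max_kk\min\{s_k^2/\eta^2,1\}$. Then $\Lambda\ge1$ and
$$1+\sum_j\frac{s_j^2}{s_j^2+\eta^2}\le\Lambda(2+\log n).$$
It suffices to prove the lower bound $cm\Lambda$. We use (15) with $m$ columns, and the matrix $J$ with $n$ rows.

Suppose that $\Lambda\ge256C_2^2$. Take a maximizing $k$, and set
$$s=\min\{s_k,\eta\},\qquad\gamma=16C_2/\sqrt\Lambda,\qquad A^T=\frac{s\,JG}{C_2\sqrt m}=J\Big(16\eta\,uv^T+\frac s{C_2}Z\Big).$$
Condition (2) holds because $ks^2\le1$. When $\|Z\|\le C_2$, we have $\sigma_1\le17\eta$ and $\sigma_j\le s_k$ for $2\le j\le k$, and the other singular values vanish. A successful output then satisfies
$$\|\tilde AJu-16\eta v\|\le4\eta.$$
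So $v$ is recovered within $1/4$ with probability at least $0.66$. By lemma 5, more than $m/(200\gamma^2)=cm\Lambda$ entries are needed.

If $\Lambda<256C_2^2$, the same argument applies with $k=\gamma=1$ and $A^T=16\eta JG/\sqrt m$. □

The following three examples give the lower bounds for the inverse problem. Here the data must also be prevented from revealing the solution. Throughout, $\varepsilon$ is as in theorem 1 and may be taken sufficiently small.

For small $s>0$, put $k=\lfloor s^{-1/\alpha}\rfloor$, $\gamma=8C_2/\sqrt k$ and $A_0=sG/(9C_2\sqrt n)$. Since $s\sqrt k\le1$, the entries of $A_0$ are at most $1/(18\sqrt{kn})$ in modulus.

The vector $GG^Tu/n$ is the average of the independent vectors $g(g^Tu)$, where $g$ runs over the columns of $G$. These vectors have mean $(\gamma^2k+1-\gamma^2)u$ and second moment $k(\gamma^2k+1-\gamma^2)=O(k)$. By (15) and Markov's inequality, the following hold with probability at least $0.98$:
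$$\Big\|A_0-\frac{8s}9uv^T\Big\|\le\frac s9,\qquad A_0A_0^Tu=\kappa_0u+r,\qquad\|r\|\le Cs^2\sqrt{k/n}. \tag{16}$$
Here $\kappa_0\in[0,s^2]$ is deterministic. We work on this event in examples 1 and 2.

**Example 1** ($\nu\le1$). Take
$$s=(9\varepsilon)^{1/\nu},\qquad A=JA_0,\qquad x^\dagger=s^{\nu-1}A_0^Tu.$$
The matrix $A$ satisfies (2), has rank at most $k$, and has norm at most $s\le k^{-\alpha}$. Write $A_0^Tu=H^{1/2}w'$ with $\|w'\|\le1$. Then (1) holds with $w=s^{\nu-1}H^{(1-\nu)/2}w'$, so the pair is admissible.

By (16), $\|x^\dagger-8\varepsilon v\|\le\varepsilon$. An $\varepsilon$-accurate solution therefore determines $v$ within $1/4$. The vector $Ax^\dagger$ lies within $s^{\nu-1}\|r\|$ of the deterministic vector $b_0=s^{\nu-1}\kappa_0Ju$.

**Example 2** ($\nu>1$). Let $\ell=\lceil\nu\rceil$ and $s=18\cdot16^\ell\varepsilon$. Construct $A_0$ with $n'=\lfloor n/2\rfloor$ columns, and let $e\in\mathbb R^{2n'}$ be the unit vector with equal positive entries. Put
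$$A_1=\tfrac14ue^T+\tfrac1{\sqrt2}[A_0,-A_0],\qquad A=JA_1,\qquad x^\dagger=A_1^T(A_1A_1^T)^\ell u,$$
adding a zero column if $n$ is odd. Then (2) holds, $\sigma_1\le1$, and $\sigma_j\le s$ for $2\le j\le k$. The other singular values vanish. Since $x^\dagger=H^\ell A_1^Tu$, the pair is admissible.

We have $A_1A_1^T=uu^T/16+A_0A_0^T$. With $\kappa=1/16+\kappa_0\le1$, it follows that
$$\|(A_1A_1^T)^ju-\kappa^ju\|\le j\|r\|\qquad\text{for all }j\ge1.$$
Subtract the second half of $x^\dagger$ from the first and divide by $\sqrt2$. This operation has norm one, and its result is within $\ell\|r\|\le\varepsilon$ of $\kappa^\ell A_0^Tu$. An $\varepsilon$-accurate solution therefore determines $A_0^Tu$ within $2\cdot16^\ell\varepsilon=s/9$. By (16), it determines $v$ within $1/4$. The vector $Ax^\dagger$ lies within $(\ell+1)\|r\|$ of the deterministic vector $b_0=\kappa^{\ell+1}Ju$.

**Example 3** ($1/2\le\nu\le1$). In this example, $u\in\mathbb R^m$ and $v\in\mathbb R^n$ are the unit vectors with equal positive entries. A subscript denotes restriction to an index set, with zeros elsewhere. Take a block $\mathcal I\times\mathcal J$ from lemma 6 with $t=(42\varepsilon)^{2/\nu}$. Under the hypotheses of theorem 1(a), we may assume $p,q\le\min\{1/2,2^{-\alpha}\}$.

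Put $\tau=3\varepsilon/\sqrt q$. Since $\nu\ge1/2$, we have $q\ge\sqrt t\ge(42\varepsilon)^2$, so $\tau\le1/14$. Define
$$A^0=\tfrac12uv^T,\quad x^0=\tau v,\qquad A^1=A^0-\tfrac12u_{\mathcal I}v_{\mathcal J}^T,\quad x^1=\frac{\tau\,v_{\mathcal J^c}}{1-q}.$$
Both matrices satisfy (2) and the singular value bounds. Moreover,
$$A^0x^0=A^1x^1=\tau u/2,\qquad\|x^1-x^0\|=\tau\sqrt{q/(1-q)}\ge3\varepsilon.$$

It remains to check (1). For the first pair it follows from $x^0=(A^0)^T(2\tau u)$. For the second, note that
$$x^0=(A^1)^T\frac{2\tau u_{\mathcal I^c}}{1-p},\qquad x^1=(A^1)^T\frac{2\tau u_{\mathcal I}}{p(1-q)}.$$
Thus, with respect to $A^1$, the vector $x^0$ has a source element of order $\nu$ with norm at most $3\tau\le1/2$. Also $x^1-x^0=(A^1)^Tz$ with $\|z\|\le7\tau/\sqrt p$. By the interpolation inequality, $x^1-x^0$ has a source element of order $\nu$ with norm at most
$$\|x^1-x^0\|^{1-\nu}\|z\|^\nu\le7\tau\sqrt q\,(pq)^{-\nu/2}\le\tfrac12.$$
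Hence both pairs are admissible.

**Proof of the lower bounds in theorem 1.** In examples 1 and 2 we have $s\asymp\varepsilon^{1/\min\{\nu,1\}}$, and the hypotheses ensure $k\le n/2$. On the event (16),
$$\|Ax^\dagger-b_0\|\le Cs^{1+\min\{\nu,1\}}\sqrt{k/n}. \tag{17}$$

In case (a), $s\asymp\eta$ and $\eta^{1+\min\{\nu,1\}}\le\delta$. The right-hand side of (17) is therefore at most $\delta$ when $n\ge C\eta^{-1/\alpha}$ with $C$ large. So $b_0$ is a permitted data vector, and we give it to the algorithm.

In case (b), we give the algorithm $b_0+\xi$. The total variation distance between its law and that of $Ax^\dagger+\xi$ is at most $\sqrt n\|Ax^\dagger-b_0\|/\delta$. By (17) and $s\sqrt k\le1$, this is less than $0.01$ for large $n$.

In both cases the data are independent of $G$ and $v$. Nevertheless, $v$ is recovered within $1/4$ with probability at least $0.98(2/3-0.01)>0.6$. Lemma 5 gives $N(\varepsilon)\ge cnk$. This is the first lower bound in (a) and the lower bound in (b).

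For $1/2\le\nu\le1$, example 3 and lemma 6 also give $N(\varepsilon)\ge c\min\{mn,\eta^{-2}\}$. Combining the two bounds completes the proof. □

**Remark 4.1.** The entries have to be chosen adaptively. For $\eta\le1/16$, form $c\min\{m,\eta^{-2}\}$ disjoint groups of rows, each of size at least $256\eta^2m$. Let $A=16\eta\,uv^T$, where $u$ is the constant unit vector on a random group and $v$ is as in (15). Suppose that the positions to be read are fixed in advance, possibly at random. Lemma 5 with $\gamma=1$ then shows that spectral error $3\eta$ requires $cn\min\{m,\eta^{-2}\}$ entries, although $A$ has rank one. In the transposed example, a uniform sample of $o(\min\{n,\eta^{-2}\})$ columns typically contains only zeros. This is one mechanism by which the column sampling tried in [25] can fail.

## 5. Concluding remarks

For matrices with bounded entries, SVD-based regularization does not require a complete pass over the matrix when the effective dimension is small and $mn$ is large compared with $\eta^{-2}$. Up to logarithmic factors, an approximate SVD costs $(m+n)d(\eta)$ entries, the size of its factors, plus $\eta^{-2}$ entries to detect small hidden blocks. Both terms are necessary in the sense of theorem 6. For polynomially decaying singular values and large square matrices, this leads to the entry complexity of order-optimal regularization for every order of the source condition, under bounded noise and under white noise.

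Some questions remain open. In theorem 1(a), the bounds need not match when $\nu\notin[1/2,1]$ and $n<\eta^{1/\alpha-2}$. The discrepancy principle in algorithm 4 does not use $\nu$, but the most economical tolerance $\eta$ does, and heuristic rules such as generalized cross-validation and the L-curve have not been analysed. Finally, the analysis assumes exact arithmetic, the constants have not been optimized, and the algorithms have not been tested numerically.

## References

[1] Achlioptas D and McSherry F 2007 Fast computation of low-rank matrix approximations *J. ACM* **54** 9

[2] Bakshi A, Chepurko N and Woodruff D P 2019 Robust and sample optimal algorithms for PSD low-rank approximation arXiv:1912.04177

[3] Bebendorf M 2000 Approximation of boundary element matrices *Numer. Math.* **86** 565–89

[4] Cavalier L 2008 Nonparametric statistical inverse problems *Inverse Problems* **24** 034004

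[5] Chepurko N, Clarkson K L, Horesh L, Lin H and Woodruff D P 2020 Quantum-inspired algorithms from randomized numerical linear algebra arXiv:2011.04125

[6] Chia N-H, Gilyén A, Li T, Lin H-H, Tang E and Wang C 2022 Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning *J. ACM* **69** 33

[7] Chiu J and Demanet L 2013 Sublinear randomized algorithms for skeleton decompositions *SIAM J. Matrix Anal. Appl.* **34** 1361–83

[8] Cohen M B, Musco C and Musco C 2015 Input sparsity time low-rank approximation via ridge leverage score sampling arXiv:1511.07263

[9] Drineas P, Mahoney M W and Muthukrishnan S 2006 Sampling algorithms for $\ell_2$ regression and applications *Proc. 17th ACM–SIAM Symp. on Discrete Algorithms* pp 1127–36

[10] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[11] Frieze A, Kannan R and Vempala S 2004 Fast Monte-Carlo algorithms for finding low-rank approximations *J. ACM* **51** 1025–41

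[12] Gilles M A and Wilber H 2026 Low-rank approximation by randomly pivoted LU arXiv:2601.22344

[13] Halko N, Martinsson P G and Tropp J A 2011 Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions *SIAM Rev.* **53** 217–88

[14] Ito K and Jin B 2019 Regularized linear inversion with randomized singular value decomposition arXiv:1909.01947

[15] Mach T, Reichel L, Van Barel M and Vandebril R 2016 Adaptive cross approximation for ill-posed problems *J. Comput. Appl. Math.* **303** 206–17

[16] Menand N, Waingarten E and Woodruff D P 2026 Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation arXiv:2612.02178

[17] Musco C and Musco C 2017 Recursive sampling for the Nyström method *Advances in Neural Information Processing Systems* **30**

[18] Musco C and Woodruff D P 2017 Sublinear time low-rank approximation of positive semidefinite matrices arXiv:1704.03371

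[19] Pereverzev S V 1995 Optimization of projection methods for solving ill-posed problems *Computing* **55** 113–24

[20] Plato R and Vainikko G 1990 On the regularization of projection methods for solving ill-posed problems *Numer. Math.* **57** 63–79

[21] Rudi A, Calandriello D, Carratino L and Rosasco L 2018 On fast leverage score sampling and optimal learning *Advances in Neural Information Processing Systems* **31**

[22] Tropp J A 2015 An introduction to matrix concentration inequalities *Found. Trends Mach. Learn.* **8** 1–230

[23] Tsybakov A B 2009 *Introduction to Nonparametric Estimation* (New York: Springer)

[24] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)

[25] Xiang H and Zou J 2013 Regularization with randomized SVD for large-scale discrete inverse problems *Inverse Problems* **29** 085008
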